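\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\GL}[2]{\operatorname{GL}({#1},{#2})}
\newcommand{\F}{\mathbb{F}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Gauss--Jordan elimination over large finite fields]{The field size at which Gauss--Jordan elimination becomes optimal for almost all matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every invertible $n\times n$ matrix can be reduced to the identity by $n^2$ row operations. A generic real matrix needs all of them, while over a fixed field of $q$ elements about $n^2/\log_q n$ are enough. We ask how large a finite field must be before the saving disappears.

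We show that, as $n\to\infty$, almost all matrices in $\GL{n}{q}$ need exactly $n^2$ operations if $q\ge(22n)^{n^2}$, and almost all need fewer if $q\le(n/5)^{n^2}$. More generally, when $\ln q\ge(\ln n)^5$, the number of operations that can be saved lies between $\lfloor n^2\log_q(n/5)\rfloor$ and $n^2\log_q(22n)$ for almost all matrices. We also show that the worst-case complexity is $(1+o(1))n^2/(1+\log_q n)$, uniformly over all finite fields.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be an invertible $n\times n$ matrix over a field, and write $\ell(A)$ for the least number of row operations that take $A$ to the identity. An operation may swap two rows, multiply a row by a non-zero scalar, or add a multiple of one row to another. Gauss--Jordan elimination spends at most $n$ operations on each column, since a zero pivot can be turned into $1$ by adding a multiple of a later row. So $\ell(A)\le n^2$. Equality holds for a real matrix with algebraically independent entries, because fewer operations supply too few parameters.

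A fixed finite field behaves quite differently. Andr\'en, Hellstr\"om and Markstr\"om~\cite{AHM} reduced every matrix in $\GL{n}{q}$ with $(1+o(1))n^2/\log_q n$ operations, and showed by counting that almost all matrices need at least about half as many. For $q=2$, Patel, Markov and Hayes~\cite{PMH} also found the order of magnitude. These algorithms clear a stripe of columns at a time with the help of a table of row combinations, an idea that goes back to Lupanov~\cite{Lup}. Christofides~\cite{Chr} closed the gap of a factor of two by writing products of elementary matrices in a canonical form before counting them.

The lower bound in~\cite{Chr} is explicit in both $n$ and $q$, so it makes sense for fields of any size. The striped algorithm does not, as its stripes have about $\log_q n$ columns. This raises the question of where the finite behaviour gives way to the generic one. How many of the $n^2$ operations can be saved when $q$ is large, and how large must $q$ be before none can? We know of no earlier work on this question. Braverman, Jain and Newman~\cite{BJN} consider random row additions over large fields, but their subject is mixing times up to constant factors, whereas here a single operation matters.

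Our main result answers the question for typical matrices. Throughout, $q$ is a prime power that may depend on $n$, and all asymptotic statements are for $n\to\infty$, uniformly over the stated range of $q$. In particular, `almost all' refers to a proportion $1-o(1)$.

\begin{theorem}\label{main}
Suppose that $\ln q\ge(\ln n)^5$. Then almost all $A\in\GL{n}{q}$ satisfy
\[
\bigl\lfloor n^2\log_q(n/5)\bigr\rfloor\;\le\; n^2-\ell(A)\;<\;n^2\log_q(22n).
\]
\end{theorem}

There is no additive error apart from the rounding. The theorem therefore locates the last field sizes at which an operation can be saved, and near them it usually gives $\ell(A)$ exactly.

\begin{corollary}\label{threshold}
The following hold for almost all $A\in\GL{n}{q}$.
\begin{itemize}
\item[(a)] If $q\ge(22n)^{n^2}$, then $\ell(A)=n^2$.
\item[(b)] If $q\le(n/5)^{n^2}$, then $\ell(A)<n^2$.
\item[(c)] If $n^2\log_q n$ tends to a real number $\theta$ that is not an integer, then $\ell(A)=n^2-\lfloor\theta\rfloor$.
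\end{itemize}
\end{corollary}

For smaller fields we can treat every matrix. When $q$ is fixed, part (a) of the next theorem just recovers the asymptotic bound of~\cite{AHM}.

\begin{theorem}\label{worst}
Let $n$ be sufficiently large and let $A\in\GL{n}{q}$.
\begin{itemize}
\item[(a)] If $\ln q\le n^{1/7}$, then $\ell(A)\le n^2/(1+\log_q\nu)$, where $\nu=n/(\ln qn)^5$.
\item[(b)] If $q\le2^{n/5}$, then $\ell(A)<n^2$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{uniform}
Uniformly over all prime powers $q$, the maximum of $\ell$ on $\GL{n}{q}$, and its value at almost every matrix, are
\[
(1+o(1))\frac{n^2}{1+\log_q n}.
\]
\end{corollary}

We have not optimised the constants, and the proof of Theorem~\ref{main} does not give an efficient way of finding the short reductions. We also leave open the threshold for the worst matrix. Our results show only that, for large $n$, the maximum of $\ell$ is less than $n^2$ when $q\le 2^{n/5}$ and equals $n^2$ when $q\ge(22n)^{n^2}$.

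The right-hand inequality of Theorem~\ref{main} is the count of~\cite{Chr}, with the scalings accounted for slightly differently. The new part is the left-hand inequality. Near the threshold there are no operations to spare for building a table. Instead we use the fact that an entry can be cleared with any one of about $n$ rows, so that there are roughly $n^{n^2}$ ways to run the elimination. We arrange for nearly all of these choices to be recorded, without loss, in one row and one column. Some run then finds that a few of its last operations are unnecessary. This final step is a second moment argument of the kind used by Erd\H{o}s and R\'enyi~\cite{ER} for subset sums and in the leftover hash lemma~\cite{ILL}.

In Section~2 we describe the ways of running the elimination and show how to tell them apart. We prove Theorem~\ref{main} in Section~3, and Theorem~\ref{worst} and the two corollaries in Section~4.

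\section{Plans for clearing a triangular matrix}

Let $L$ be a lower unitriangular $N\times N$ matrix over $\F_q$, where $N\le n$, and let $m\le N$. A \textbf{plan} for the first $m$ columns assigns to each position $(i,j)$ with $j\le m$ and $j<i$ a \textbf{helper} $h(i,j)\in\{j,\ldots,i-1\}$.

A plan is carried out in $m$ steps. Write $x_{ij}$ for the entry $(i,j)$ at the start of step $j$. In step $j$, for $i=N,N-1,\ldots,j+1$ in turn, we subtract from row $i$ the multiple $x_{ij}/x_{hj}$ of row $h=h(i,j)$. We call this ratio the \textbf{multiplier}. If $x_{hj}=0$, we clear the entry with row $j$ instead and define the multiplier to be $0$. Each position costs at most one operation, and it costs nothing if $x_{ij}=0$.

The matrix stays lower unitriangular, and at the start of step $j$ its $j$-th row is the unit vector $e_j$. So using row $j$ deletes the entry $(i,j)$ and changes nothing else. We call the choice $h(i,j)=j$ \textbf{plain}, and every helper that we do not specify is plain. (Taking $h(i,j)=i-1$ throughout gives Neville elimination~\cite{GP}.)

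For the rest of this section, the entries of $L$ below the diagonal in the first $m$ columns are independent and uniformly random. At the start of step $j$ the current matrix is $WL$, where $W$ is lower unitriangular and is determined by the plan and the first $j-1$ columns of $L$. Hence for $i>j$,
\begin{equation}\label{fresh}
x_{ij}=L_{ij}+\bigl(\text{a function of the earlier columns and of $L_{bj}$ for $b<i$}\bigr).
\end{equation}
Given the earlier columns, the entries $x_{ij}$ with $i>j$ are therefore independent and uniform, while $x_{jj}=1$. It follows that if $(d_b)_{b\ge j}$ is a non-zero vector determined by the earlier columns, then, conditionally on those columns,
\begin{equation}\label{linear}
\Pr\Bigl(\sum_{b\ge j}d_bx_{bj}=0\Bigr)\le\frac1q.
\end{equation}

We first show that a single entry remembers the helpers used by its row. Fix the plan above row $i$, and let $j\le m$ with $j<i$. A sequence $a_1,\ldots,a_{j-1}$ of helpers for row $i$ in columns $1,\ldots,j-1$ is \textbf{admissible} if $a_u>u$ for every $u$, and
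\[
a_u\notin\{a_{u+1},\,h(a_{u+1},u)\}\qquad\text{for }1\le u\le j-2.
\]
If the sequence is chosen from right to left, this condition excludes at most two values at each stage.

\begin{lemma}\label{row}
Two different admissible sequences give the same value of $x_{ij}$ with probability at most $2n/q$.
\end{lemma}

\begin{proof}
Let the sequences be $(a_u)$ and $(a_u')$, and let $u_0$ be the last column in which they differ. At the start of step $u$, let $F_u,\ldots,F_{i-1}$ be the current rows with these indices, which are the same in both runs. Let $\delta$ be the difference between the two versions of row $i$. It is supported on columns $u,\ldots,i-1$, so $\delta=\sum_{b=u}^{i-1}d_bF_b$. The coefficients $d_b$ can be computed from the two matrices $W$, so they are determined by the first $u-1$ columns.

For $u_0\le u<j$, say that step $u$ \emph{succeeds} if the new difference, written in the same basis $F_u,\ldots,F_{i-1}$, has a non-zero coefficient at $F_{a_u}$. If $u\le j-2$, then after step $u$ row $a_{u+1}$ is a combination of $F_{a_{u+1}}$, $F_{h(a_{u+1},u)}$ and $F_u$. By admissibility none of these is $F_{a_u}$. So success implies that the new difference is not a multiple of the next helper row.

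Write $a=a_u$. The event $x_{au}=0$ has probability $1/q$, and we suppose that it does not occur. If $u=u_0$, the new coefficient at $F_a$ is $d_a-x_{iu}/x_{au}$, which is uniform by~\eqref{fresh}. If $u>u_0$, both runs use row $a$, and the new coefficient is
\[
d_a-\frac{1}{x_{au}}\sum_bd_bx_{bu}=-\frac1{x_{au}}\sum_{b\ne a}d_bx_{bu}.
\]
If the previous step succeeded, then $\delta$ is not a multiple of $F_a$, so some $d_b$ with $b\ne a$ is non-zero and~\eqref{linear} applies.

Hence all the steps succeed except with probability at most $2(j-1)/q$. In that case $\delta\ne0$ at the start of step $j$. The two values of $x_{ij}$ differ by $\sum_b d_bx_{bj}$, and one more application of~\eqref{linear} finishes the proof.
\end{proof}

Next we gather the choices of many rows into one entry. Here and below, a prime marks a quantity belonging to the second of two plans.

\begin{lemma}\label{collect}
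Let $4\le i_0\le i_1\le m$ and $z>i_1$. Consider plans in which, for each $i_0\le i\le i_1$, row $i$ has an admissible sequence of helpers in columns $1,\ldots,i-3$, and row $z$ uses row $i$ as its helper in column $i-2$. All other helpers of these rows are plain. If two such plans agree above row $i_0$ and differ in one of the rows $i_0,\ldots,i_1$, then they give the same value of $x_{z,i_1-1}$ with probability at most $6n/q$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the multiplier of row $z$ in column $i-2$, and let $i^*$ be the first row in which the plans differ. The numerator $x_{z,i^*-2}$ of $\lambda_{i^*}$ is the same in both runs. By~\eqref{fresh} and Lemma~\ref{row}, except with probability $(2n+3)/q$, this numerator is non-zero and the two denominators are non-zero and distinct. Then $\lambda_{i^*}\ne\lambda'_{i^*}$.

Suppose that $\lambda_i\ne\lambda_i'$, and put $y=x_{z,i-1}$. Then $y-y'$ equals $(\lambda_i'-\lambda_i)L_{i,i-1}$ plus a function of the earlier columns. So $y\ne y'$ except with probability $1/q$. If $i=i_1$, this is the required conclusion.

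Otherwise put $\rho=x_{i+1,i-1}$. Neither $y$ nor $y'$ involves $L_{i+1,i-1}$. By~\eqref{fresh}, $y\rho'-y'\rho$ equals $(y-y')L_{i+1,i-1}$ plus terms that do not involve this entry. So, except with probability $3/q$, all of $\rho$, $\rho'$ and $y\rho'-y'\rho$ are non-zero, and then $\lambda_{i+1}\ne\lambda'_{i+1}$. The exceptional probabilities add up to at most $(2n+4(i_1-i_0+1))/q\le6n/q$.
\end{proof}

One entry cannot distinguish more than $q$ plans. To go further we split the choices into smaller sets and record each set in a separate multiplier.

\begin{lemma}\label{record}
Consider a family of plans in which a row $z$ uses rows $i_1,\ldots,i_g$ as helpers in columns $j_1<\cdots<j_g$ and is otherwise plain. Suppose that a plan is specified by successive choices $\omega_1,\ldots,\omega_g$, and that for each $k$:
\begin{itemize}
\item[(i)] the evolution of row $i_k$ depends only on $L$ and $\omega_1,\ldots,\omega_k$;
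\item[(ii)] given $\omega_1,\ldots,\omega_{k-1}$, there are at most $\sqrt q$ options for $\omega_k$, and any two of them give the same value of $x_{i_k,j_k}$ with probability at most $6n/q$.
\end{itemize}
Call a plan \textbf{clean} for $L$ if, for every $k$, both $x_{z,j_k}$ and $x_{i_k,j_k}$ are non-zero and no other option for $\omega_k$, after the same earlier choices, gives the same value of $x_{i_k,j_k}$.

Then each plan is clean with probability at least $1-8gn/\sqrt q$. Different clean plans have different vectors $\lambda=(\lambda_1,\ldots,\lambda_g)$, where $\lambda_k$ is the multiplier of row $z$ in column $j_k$.
\end{lemma}

\begin{proof}
A union bound shows that a given plan fails to be clean with probability at most $g(2/q+6n/\sqrt q)$. Given two clean plans, take the first $k$ at which they differ. By (i) the numerators of $\lambda_k$ and $\lambda_k'$ are equal. They are non-zero, and the denominators are non-zero and distinct, so $\lambda_k\ne\lambda_k'$.
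\end{proof}

\section{Proof of Theorem~\ref{main}}

Observe that $\ell(A)$ is the least number of elementary matrices with product $A$. So $\ell$ is subadditive and invariant under transposition, and we may use column operations as well as row operations.

\subsection*{Few matrices have short reductions}
We show that for every $q$, almost all $A\in\GL{n}{q}$ satisfy
\begin{equation}\label{lower}
\ell(A)>k_0:=\frac{n^2}{1+\log_q(22n)}.
\end{equation}
This implies the right-hand inequality of the theorem.

By~\cite[Section 2]{Chr}, a product of at most $k$ elementary matrices can be rewritten as a permutation matrix, followed by scalings of $r$ distinct rows for some $r$, followed by at most $k-r$ additions. The additions can be arranged in blocks so that those within a block involve disjoint pairs of rows, and each one outside the first block shares a row with an addition in the preceding block.

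We recall the count of such products of at most $k$ additions from~\cite[Section 3]{Chr}. There are $2^k$ choices for the block sizes $r_1,r_2,\ldots$, and $r_1\le n$. There are at most $(qn^2)^{r_1}$ choices for the first block. The order within a block is irrelevant, so a later block has at most
\[
\frac{(4qnr_{i-1})^{r_i}}{r_i!}\le(4qn)^{r_i}e^{r_{i-1}}
\]
choices. This gives at most $n^n(8eqn)^k$ products.

Now we charge the scalings to the same budget $k$ as the additions. The number of matrices with $\ell(A)\le k$ is at most
\[
n!\sum_r\binom nr q^r\,n^n(8eqn)^{k-r}\le(2n^2)^n(8eqn)^k.
\]
We have $|\GL{n}{q}|\ge q^{n^2}/4$ and $(22qn)^{k_0}=q^{n^2}$. So the proportion violating~\eqref{lower} is at most $4(2n^2)^n(8e/22)^{k_0}$. This tends to zero, since $8e<22$ and $k_0\ge n^2\ln2/\ln(44n)$.

\subsection*{Passing to triangular matrices}
We turn to the left-hand inequality. Put $\Lambda=\ln q/\ln n$, so that $\Lambda\ge(\ln n)^4$. Let $X$ be uniformly random among all $n\times n$ matrices. It is invertible with probability at least $1/4$, so it suffices to show that the probability that $X$ is invertible and violates the inequality is $o(1)$.

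For any $m\le n$, the first $m$ leading principal minors of $X$ are non-zero with probability at least $1-n/q$. In that case there is a unique factorisation
\begin{equation}\label{factor}
X=L\diag(D,S)\,U,
\end{equation}
where $D$ is an invertible diagonal $m\times m$ matrix, $S$ is a square matrix of order $n-m$, and $L$ and $U^{T}$ are lower unitriangular with the identity as their bottom right block of order $n-m$. Conditionally on this event, $L,D,S,U$ are independent and each is uniform over its possible values.

We will use the following consequence of Stirling's formula:
\begin{equation}\label{stirling}
\sum_{N\le n}\ln N!=\frac{n^2}2\Bigl(\ln n-\frac32\Bigr)+O(n\ln n).
\end{equation}
The constant $5$ in the theorem comes from the inequality $e^{3/2}<5$.

\subsection*{The case $\Lambda\le n^{3/2}$}
Take $m=n$ in~\eqref{factor}. It is enough to show that, with probability $1-o(1)$,
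\begin{equation}\label{half}
\ell(L)\le\binom n2-\frac{n^2}{2\ln q}\Bigl(\ln n-\frac32-o(1)\Bigr).
\end{equation}
Indeed, the same then holds for $U$, and $\ell(D)\le n$. Set
\[
t=\bigl\lfloor\min(\Lambda/4,\,n^{4/5})\bigr\rfloor,\qquad
\sigma=\lceil(\ln n)^2\rceil,\qquad
G=\Bigl\lceil\frac{2(\sigma+1)\Lambda}{t}\Bigr\rceil,
\]
and let $\tau=t+G+\sigma$. Our bounds on $\Lambda$ give $\sigma\le G=O(t/(\ln n)^2)$.

We clear $L$ in rounds of $\tau$ columns. The plan for a round will be chosen by looking only at its own columns. The remaining matrix is then the product of a known lower unitriangular matrix and an independent uniform one, so it is again uniform. We may therefore consider a single round on a uniform lower unitriangular matrix of order $N$, where $\tau<N\le n$.

Starting from row $\lceil n^{9/10}\rceil$, divide the rows into consecutive \emph{teams} for as long as they fit. For the team starting at row $r$, put
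\[
p=r-\tau-3,\qquad g=\Bigl\lceil\frac{(\sigma+1)\ln q}{t\ln p}\Bigr\rceil .
\]
As $p\ge\sqrt n$, we have $g\le G$. The team consists of the rows $i_k=r+k-1$ for $1\le k\le g$ and a last row $z=r+g$. In columns $1,\ldots,t+k-1$, row $i_k$ takes any admissible sequence of helpers from among the $p+2$ rows $\tau+1,\ldots,r-1$. Row $z$ uses row $i_k$ in column $t+k$.

Fix the plan above the team. Row $i_k$ then has at least $p^t$ options and at most $n^{t+G}\le\sqrt q$. So the set $\Omega$ of choices for the team has size at least $p^{tg}\ge q^{\sigma+1}$. By Lemma~\ref{row}, Lemma~\ref{record} applies to $\Omega$.

Call the last $\sigma$ columns of the round the \emph{test columns}, and write $Y$ for the first $t+G$ columns. We claim that, with probability at least $1-17n^2/\sqrt q$, there is a plan with $x_{zv}=0$ for the last row $z$ of every team and every test column $v$.

To prove the claim, we construct a random matrix that has such a plan and is close to uniform. Choose $Y$ uniformly. Independently, choose a plan by letting each team, from the top down, make a uniform choice from its set $\Omega$. Fill the test columns uniformly, except that the test entries of each last row $z$ are given the unique values that make $x_{zv}=0$.

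Reveal the test entries from the top down. The total variation distance of the first $\tau$ columns from uniform is at most the sum, over the teams, of the expected distance from uniform of the team's test entries, conditionally on $Y$ and on the test entries above the team. By convexity we may also condition on the plan above the team.

Let $\xi_1,\ldots,\xi_g,\zeta\in\F_q^\sigma$ be the test entries of the rows $i_1,\ldots,i_g,z$. If the team chooses $\omega\in\Omega$, they are uniform on an affine subspace $V_\omega$ of the form
\[
\zeta=\lambda_1(\omega)\xi_1+\cdots+\lambda_g(\omega)\xi_g+c(\omega),
\]
where $\lambda(\omega)$ and $c(\omega)$ are determined by $\omega$ and the conditioning. Under the uniform distribution each $V_\omega$ has probability $q^{-\sigma}$, and $V_\omega$ and $V_{\omega'}$ are independent events if $\lambda(\omega)\ne\lambda(\omega')$.

Let $\beta$ be the proportion of $\Omega$ that is not clean. It depends only on $Y$ and the plan above the team, and these are independent, so $\mathbb E\beta\le8gn/\sqrt q$. If $\beta\le1/2$, then the average of $q^\sigma\mathbf 1_{V_\omega}$ over the clean $\omega$ is a probability density with variance at most $2q^\sigma/|\Omega|\le2/q$. Whatever the value of $\beta$, the conditional distance is thus at most $2\beta+1/\sqrt q$. Summing over the teams proves the claim.

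It remains to add up the savings. Each team saves $\sigma$ operations, and
\[
(g+1)\,t\log_qp\le\sigma+1+2t/\Lambda\le\sigma+2.
\]
Every row $i$ of a team satisfies $\ln p=\ln i-O(n^{-1/10})$, and only $O(n^{9/10})$ rows lie outside the teams. So the round saves at least
\[
\frac{\sigma}{\sigma+2}\cdot\frac{t}{\ln q}\sum_{\text{teams}}(g+1)\ln p
\;\ge\;\frac{\sigma}{\sigma+2}\cdot\frac{t}{\ln q}\Bigl(\ln N!-O(n^{9/10}\ln n)\Bigr)
\]
operations. We sum this over $N=n,n-\tau,n-2\tau,\ldots$ and clear the last at most $\tau$ columns plainly. Both $\sigma/(\sigma+2)$ and $t/\tau$ are $1-O((\ln n)^{-2})$, so~\eqref{stirling} gives~\eqref{half}. The probability that some round fails is $O(n^3/\sqrt q)=o(1)$.

\subsection*{The case $\Lambda>n^{3/2}$}
Let $s=\lfloor n^2\log_q(n/5)\rfloor$. We may assume that $s\ge1$, and we have $s\le\sqrt n$. Now a single saving may depend on choices made in both triangular factors, so we must treat them together.

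Put $\kappa=\lceil4\sqrt n\rceil$ and take $m=n-\kappa$ in~\eqref{factor}. Divide the rows $4,\ldots,m$ of $L$ into consecutive groups of $\lfloor\sqrt n/2\rfloor$ rows, the last group possibly being smaller. The number $g$ of groups is at most $3\sqrt n$. Each row $i$ in a group takes any admissible sequence of helpers in columns $1,\ldots,i-3$. Row $z_k=n-g-1+k$ gathers the choices of the $k$-th group as in Lemma~\ref{collect}. Finally, row $n$ uses row $z_k$ in the column whose index is one less than that of the last row of the $k$-th group.

A group has at most $n^{n\sqrt n/2}\le\sqrt q$ options. So Lemma~\ref{collect} shows that Lemma~\ref{record} applies, with $\omega_k$ being the choices of the $k$-th group. Choosing the helpers of row $i$ from right to left, we see that it has at least $(i-4)!$ options. Put
\[
R=\Bigl\lceil\frac12\prod_{i=4}^m(i-4)!\Bigr\rceil.
\]
By Markov's inequality there are at least $R$ clean plans with probability $1-o(1)$. Since $q^s\le(n/5)^{n^2}$, equation~\eqref{stirling} gives
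\begin{equation}\label{enough}
\frac{q^{s/2}}{R}\le\Bigl(\frac{e^{3/2}}5\Bigr)^{n^2/2}e^{o(n^2)}=o(1).
\end{equation}

Each plan takes $L$ to $\diag(I,P)$ in at most $(n^2-\kappa^2-m)/2$ operations. The $\kappa\times\kappa$ matrix $P$ agrees with the identity except in its last row, which is
\[
u=(0,\ldots,0,-\lambda_1,\ldots,-\lambda_g,1).
\]
We thus obtain $R$ different row vectors $u$, each with at least $s/2$ initial zeros. The same construction for $U^T$ gives column operations that take $U$ to $\diag(I,Q)$, with $R$ different possibilities $v$ for the last column of $Q$. If $X$ is invertible then, counting also the $m$ scalings for $D$, we have
\begin{equation}\label{residual}
\ell(X)\le n^2-\kappa^2+\ell(PSQ).
\end{equation}

Let $s_1=\lfloor s/2\rfloor$ and $s_2=s-1-s_1$, so that $0\le s_2\le s_1$. Regarding the $e_k$ as column vectors, let $E(u,v)$ be the event that
\[
uSv=1,\qquad uSe_k=0\quad(1\le k\le s_1),\qquad e_k^TSv=0\quad(1\le k\le s_2).
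\]
On this event $PSQ$ has bottom right entry $1$, at least $s_1$ zeros in its last row, and at least $s_2$ zeros in its last column. We clear that column by row operations and that row by column operations, and then apply Gauss--Jordan elimination. This gives
\[
\ell(PSQ)\le2(\kappa-1)-s_1-s_2+(\kappa-1)^2=\kappa^2-s.
\]
By~\eqref{residual}, it is enough to show that some $E(u,v)$ occurs.

Condition on $L$ and $U$, so that only $S$ is random. For $u\ne u'$, the vectors $e_1^T,\ldots,e_{s_1}^T,u,u'$ are linearly independent, and likewise for the column vectors. Tensor products of two linearly independent families are linearly independent. It follows that each $E(u,v)$ has probability $q^{-s}$, and that $E(u,v)$ and $E(u',v')$ are independent if $u\ne u'$ and $v\ne v'$. If only one of the two vectors changes, the events share $s_1$ or $s_2$ of their equations, and they both hold with probability at most $q^{s_1-2s}$. By Chebyshev's inequality, the probability that none of the $R^2$ events occurs is at most
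\[
\frac{2q^{s_1}}R+\frac{q^s}{R^2}.
\]
This is $o(1)$ by~\eqref{enough}, which completes the proof of Theorem~\ref{main}.

\section{Proof of Theorem~\ref{worst} and of the corollaries}

Here we follow the striped elimination of~\cite{AHM}. The difference is that our table is random, and a row is cleared with several of its entries.

Suppose that the first $j$ columns have been reduced to those of the identity, and call the next $w$ columns the stripe. The rows below row $j$ have rank $w$ on the stripe. So with at most $w$ swaps and $w^2$ further operations we can make rows $j+1,\ldots,j+w$ form an identity matrix there. We call these the pivot rows. Any other row can then be cleared on the stripe with $w$ operations.

\subsection*{Part (a)}
Put
\[
K=\ln qn,\qquad w=\lceil K^2\rceil,\qquad B=\Bigl\lfloor\frac n{K^4}\Bigr\rfloor,\qquad
t=\Bigl\lceil\frac{w\ln q}{\ln(B(q-1))}\Bigr\rceil+1 .
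\]
As $K\le2n^{1/7}$, we have $B\ge K^2$ and $t\le w+1$ for large $n$.

For each stripe, take $t$ lists of $B$ independent uniform vectors in $\F_q^w$. Any non-zero vector in the lists can be produced on the stripe of a pivot row by at most $w$ operations among the pivot rows. We produce these vectors one at a time, use each wherever it is needed, and undo the operations. This costs at most $2wtB$ operations.

Consider another row, with stripe $x\ne0$. There are $(B(q-1))^t\ge Bq^w$ ways to choose one vector from each list and give each a non-zero coefficient. Each resulting combination equals $x$ with probability $q^{-w}$. Two of these events are independent if their coefficient vectors are not proportional, and are disjoint otherwise. By Chebyshev's inequality, $x$ is such a combination except with probability $1/B$, and in that case the row is cleared with $t$ operations.

Some choice of lists therefore clears the stripe with at most
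\[
2w^2+2wtB+nt+nw/B
\]
operations. There are at most $n/w$ stripes, and the columns left over cost at most $nw$. Hence
\[
\frac{\ell(A)}{n^2}\le\frac tw+O(K^{-2})\le\frac{\ln q}{\ln(qB/2)}+O(K^{-2}).
\]
Since $\nu=n/K^5$, we have $B/2\ge\nu K/4$, and so
\[
\frac{\ln q}{\ln(q\nu)}-\frac{\ln q}{\ln(qB/2)}\ge\frac{\ln2\cdot\ln(K/4)}{K^2}.
\]
This exceeds the error term for large $n$, which proves (a).

\subsection*{Part (b)}
Let $t=\lfloor0.24n\rfloor$, and take the first $w=t+1$ columns as the stripe. Choose $\theta_1,\ldots,\theta_t\in\F_q$ independently and uniformly. At a cost of two operations for each $u\le t$, we make pivot row $u$ available both as $e_u$ and as $e_u+\theta_ue_w$ on the stripe.

Consider another row, with stripe $(x_1,\ldots,x_t,y)$. If some $x_u$ is zero, then $w-1$ operations clear it. Otherwise the sums $\sum_{u\in T}x_u\theta_u$, over the non-empty $T\subseteq\{1,\ldots,t\}$, are uniform and pairwise independent. One of them equals $y$ except with probability $q/(2^t-1)=o(1)$, and then again $w-1$ operations are enough. So for some choice of the $\theta_u$ the stripe costs at most
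\[
w+w^2+2t+(n-w)(w-1+o(1))=nw-(0.04-o(1))n
\]
operations. Gauss--Jordan elimination on the remaining columns proves (b).

\subsection*{The corollaries}
Parts (a) and (c) of Corollary~\ref{threshold} follow directly from Theorem~\ref{main}. So does part (b) when $\ln q\ge(\ln n)^5$, and for smaller $q$ it follows from Theorem~\ref{worst}(b).

The lower bound in Corollary~\ref{uniform} is~\eqref{lower}. If $\ln q\le(\ln n)^5$, then $\nu=n^{1-o(1)}$ and the upper bound is Theorem~\ref{worst}(a). For larger $q$ we have $\log_qn=o(1)$, and the bound $\ell(A)\le n^2$ is enough.

\end{document}
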